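\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbb{S}}

\title{Folds, Cusps and Cube-Root Sensitivity in Zero-Sum Linear-Quadratic
Stochastic Differential Games in an Infinite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

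\begin{document}
\maketitle

\begin{abstract}
This paper studies how an infinite-horizon zero-sum linear-quadratic stochastic
differential game loses its closed-loop saddle point. Consider an isolated solution of
the game-theoretic algebraic Riccati equation, with the usual strict sign conditions,
whose closed loop lies on the boundary of mean-square stability with a simple critical
eigenvalue. We prove that its multiplicity is two or three, in every dimension. In
analytic coordinates, the nearby games that have a saddle point form exactly a half-space
or the cuspidal wedge $a^2<b^3$. Isolation and simplicity fail only on a set of data whose
codimension is at least the state dimension. For a generic stabilizable state equation
with more Brownian motions than scalar controls, we also prove a global estimate: on
bounded sets of weights admitting a saddle point, the value is H\"older continuous with
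exponent $1/3$. No definiteness assumption or stability margin is needed, and the exponent
is optimal for each such state equation. Explicit examples exhibit the cusp and the role
of the assumptions.

\medskip
\noindent\textbf{Keywords:} Zero-Sum Linear-Quadratic Stochastic Differential Games,
Game-Theoretic Algebraic Riccati Equations, Almost Stabilizing Solution, Perturbation
Bound, Cusp
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Zero-sum linear-quadratic stochastic differential games on an infinite horizon are the
basic model of robust control under multiplicative noise. In that role the most
interesting games are those that are barely solvable: an attenuation level, for instance,
is lowered until the saddle point disappears. This paper asks how it disappears, and how
reliably the value can be computed just before it does.

Sun, Yong and Zhang \cite{SYZ} reduced the existence of a closed-loop saddle point to the
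existence of a stabilizing solution of a game-theoretic algebraic Riccati equation
(GTARE). The recursive method of Lanzon et al.\ \cite{LFAR} for the deterministic equation
was carried over to stochastic equations in \cite{FA,DI}, and by Wang \cite{Wang} to games
in which both controls enter the diffusion; see \cite{HTGVH} for a recent policy
iteration. These works concern stabilizing solutions. Residual bounds for stochastic
Riccati equations, such as \cite{CF}, involve the inverse of the closed-loop Lyapunov
operator and become void as the stability margin tends to zero.

The stability boundary itself has been studied in two settings. Without noise, solutions
correspond to invariant subspaces of a Hamiltonian matrix \cite{LR}, and their sensitivity
worsens with the dimension. For $x^{(n)}=u$ with running cost $\varepsilon x^2+u^2$, the
solution has size $\varepsilon^{1/(2n)}$. With noise and one player, the Riccati operator
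is concave, and critical solutions are analyzed through this concavity \cite{Guo,Damm}.
The stochastic game has neither a Hamiltonian matrix nor concavity. The second-order terms
of the two players have opposite signs and can cancel, and many free weights remain with
which to cancel terms of higher order. A parameter count therefore suggests solutions of
arbitrarily high multiplicity as the dimension grows, even when a single mode is critical.

This does not happen. The difference of two solutions satisfies an exact linear equation
that couples their two closed loops, and the Cauchy--Schwarz inequality controls this
equation. Applied to \emph{complex} solutions, the inequality excludes every finite
multiplicity above three at a simple critical eigenvalue. Near equality forces two
irreducible closed loops to be nearly similar, and this gives a global perturbation bound.

We obtain three results. Here $n$ is the state dimension, $m$ the total number of scalar
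controls, and $r\ge1$ the number of Brownian motions.
\begin{itemize}
\item \textbf{Local classification} (Theorem~\ref{thm:local}). Let a solution satisfy the
strict sign conditions and lie on the stability boundary. If it is isolated and its
critical eigenvalue is simple, it is a fold or a cusp. We determine exactly which nearby
games have a saddle point, and show that the optimal H\"older exponent of the value is
$1/2$ or $1/3$, respectively.
\item \textbf{Global bound} (Theorem~\ref{thm:global}). Let the state equation be
stabilizable and \emph{rigid}, an algebraic condition that does not involve the weights
(Definition~\ref{def:rigid}). For any weights $M,M'$ admitting saddle points, the value
matrices satisfy
\[
\|P-P'\|^3\le\kappa\,(\|M\|+\|M'\|)^2\,\|M-M'\|,
\]
with $\kappa$ depending only on the state equation. The bound extends to almost
stabilizing solutions and to small changes of the state equation. Cusps occur for every
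such state equation, so the exponent is always optimal.
\item \textbf{Genericity} (Theorem~\ref{thm:generic}). For every $r\ge1$, isolation and
simplicity fail only on a set of data of codimension at least $n$. For $r>m$, state
equations are rigid outside a proper algebraic set.
\end{itemize}
We do not classify multiple critical eigenvalues, nor boundary points at which a sign
condition degenerates, although the global bound covers the latter. The constant $\kappa$
comes from a compactness argument and is not explicit.

The closest precedent lies in random matrix theory. Ajanki, Erd\H{o}s and Kr\"uger
\cite{AjEK} and Alt, Erd\H{o}s and Kr\"uger \cite{AlEK} proved $1/3$-H\"older continuity,
and the alternative between square-root edges and cubic cusps, for the Dyson equation.
They assume a symmetric self-energy that satisfies a uniform positivity condition. Their
work suggested the answer here, but the GTARE is not of that form, and our proofs do not
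use their theorems. The exclusion of multiplicity four is akin to the boundary Schwarz
lemma of Burns and Krantz \cite{BK}. The identity behind Lemma~\ref{lem:dissipation} is a
two-generator form of Lindblad's dissipation identity \cite{Lindblad}, and the link
between such operators and equivalence of generators is familiar in quantum system
identification \cite{GK}.

Section~\ref{sec:preliminaries} formulates the game and gives the definitions.
Section~\ref{sec:main} contains the theorems and their proofs.
Section~\ref{sec:example} works out examples.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}
\begin{itemize}
\item $\bS^n$ is the space of real symmetric $n\times n$ matrices, ordered by $\succeq$.
The transpose $\top$ never includes conjugation, and $\|\cdot\|$ is the Frobenius norm of
a matrix or a list of matrices. We write $x\lesssim y$ for an inequality that holds up to
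a constant factor.
\item A \emph{tuple} is a list $\bH=(H_0,\dots,H_r)$ of complex $n\times n$ matrices. It
is \emph{irreducible} if its members have no common invariant subspace in $\mathbb C^n$
other than $0$ and $\mathbb C^n$. This is an open condition. By Schur's lemma, a nonzero
$T$ with $TH_l'=H_lT$ for all $l$ is invertible if both tuples are irreducible, and is
scalar if moreover $\bH=\bH'$.
\item For two tuples, define on $\mathbb C^{n\times n}$ the operator
\[
\cL_{\bH,\bH'}(Z)=H_0^\top Z+ZH_0'+\sum_{l=1}^rH_l^\top ZH_l'.
\]
Let $\lambda(\bH)$ be the largest real part of an eigenvalue of
$\cL_{\overline\bH,\bH}$. It is continuous in $\bH$.
\end{itemize}

Let $\Phi_\bH$ solve $d\Phi=H_0\Phi\,dt+\sum_{l=1}^rH_l\Phi\,dw_l$ with $\Phi(0)=I$, where
$(w_1,\dots,w_r)$ is a standard Brownian motion. It\^o's formula gives
\begin{equation}\label{eq:semigroup}
e^{t\cL_{\bH,\bH'}}(Z)=\mathbb E\big[\Phi_\bH(t)^\top Z\,\Phi_{\bH'}(t)\big],
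\qquad
\lambda(\bH)=\lim_{t\to\infty}\tfrac1t\log\mathbb E\|\Phi_\bH(t)\|^2 .
\end{equation}
Thus mean-square stability means $\lambda(\bH)<0$. The semigroup generated by
$\cL_{\overline\bH,\bH}$ preserves positive semidefiniteness. By the Perron--Frobenius
theorem for cones \cite{SV,Damm}, there are nonzero Hermitian $U,\Sigma\succeq0$ with
\begin{equation}\label{eq:perron}
\cL_{\overline\bH,\bH}(U)=\lambda(\bH)U,\qquad
\tr\big(\Sigma\,\cL_{\overline\bH,\bH}(Z)\big)=\lambda(\bH)\tr(\Sigma Z)
\quad\text{for all }Z.
\end{equation}
We call them right and left \emph{Perron matrices}, and take them real when $\bH$ is real.

\subsection{The Game and Its Riccati Equation}

Let $n,m_1,m_2,r\ge1$ and $m=m_1+m_2$. Player~1 chooses $u_1\in\mathbb R^{m_1}$ and
maximizes; Player~2 chooses $u_2\in\mathbb R^{m_2}$ and minimizes. With $u=(u_1,u_2)$,
the state equation and payoff are
\begin{gather*}
dX=(AX+Bu)\,dt+\sum_{l=1}^r(C_lX+D_lu)\,dw_l,\qquad X(0)=x\in\mathbb R^n,\\
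J(x;u)=\mathbb E\int_0^\infty
\begin{bmatrix}X\\u\end{bmatrix}^\top M\begin{bmatrix}X\\u\end{bmatrix}dt,\qquad
M=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}\in\bS^{n+m}.
\end{gather*}
Put $C_0=A$ and $D_0=B$. We call $\Pi=(C_l,D_l)_{0\le l\le r}$ the \emph{plant}, $M$ the
\emph{weight}, and $\theta=(\Pi,M)$ the \emph{data}. Plants are real unless stated
otherwise. An $m\times n$ gain $K$ has the closed loop $\bC_K$ with members
$C_{l,K}=C_l+D_lK$. We abbreviate
\[
\lambda(K)=\lambda(\bC_K),\qquad \cL_{K,K'}=\cL_{\bC_K,\bC_{K'}},\qquad
V_K=\begin{bmatrix}I\\K\end{bmatrix},\qquad
\cK=\{K\in\mathbb R^{m\times n}:\lambda(K)<0\}.
\]
The plant is \emph{stabilizable} if $\cK\ne\emptyset$. For $K\in\cK$ with row blocks
$K_1,K_2$, write $J(x;K_1,K_2)$ for the payoff of $u=KX$.

\begin{definition}[see \cite{SYZ,Wang}]
A gain $K\in\cK$ is a \emph{closed-loop saddle point} if
\[
J(x;K_1',K_2)\le J(x;K_1,K_2)\le J(x;K_1,K_2')
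\]
for all $x$ and all $K_1',K_2'$ such that $(K_1',K_2)$ and $(K_1,K_2')$ belong to $\cK$.
\end{definition}

Define
\[
\Lambda(P)=\begin{bmatrix}Q(P)&S(P)^\top\\S(P)&R(P)\end{bmatrix}
=M+\begin{bmatrix}PA+A^\top P&PB\\B^\top P&0\end{bmatrix}
+\sum_{l=1}^r\begin{bmatrix}C_l&D_l\end{bmatrix}^\top P\begin{bmatrix}C_l&D_l\end{bmatrix},
\]
and let $R_{ij}(P)$ be the blocks of $R(P)$ corresponding to the players. The GTARE is
\begin{equation}\label{eq:gtare}
\cG(P):=Q(P)-S(P)^\top R(P)^{-1}S(P)=0,\qquad R_{11}(P)\prec0,\quad R_{22}(P)\succ0 .
\end{equation}
The sign conditions make $R(P)$ invertible. Whenever $R(P)$ is invertible we put
$K(P)=-R(P)^{-1}S(P)$.

To include singular $R(P)$, call $(P,K)$ a \emph{solution pair} if $P=P^\top$ and
$\Lambda(P)V_K=0$. If $R(P)$ is invertible, this says that $\cG(P)=0$ and $K=K(P)$. The
pair is \emph{stabilizing} if $\lambda(K)<0$ and \emph{almost stabilizing} if
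$\lambda(K)\le0$. We also use these terms for complex symmetric $P,M$ and complex $K$.

\begin{proposition}[cf.\ {\cite[Theorem 5.7]{SYZ}}]\label{prop:saddle}
A gain $K\in\cK$ is a closed-loop saddle point if and only if it belongs to a real
solution pair $(P,K)$ with $R_{11}(P)\preceq0$ and $R_{22}(P)\succeq0$. Its payoff is then
$x^\top Px$.
\end{proposition}

\begin{proof}
We recall the argument. Let $P\in\bS^n$ be the unique solution of the Lyapunov equation
$V_K^\top\Lambda(P)V_K=0$, and put $W=S(P)+R(P)K$. Then $(P,K)$ is a solution pair if and
only if $W=0$. By It\^o's formula, the payoff of $K+F\in\cK$ is
\[
x^\top Px+\mathbb E\int_0^\infty X^\top\big(F^\top W+W^\top F+F^\top R(P)F\big)X\,dt .
\]
This proves sufficiency. For necessity, sum over $x$ in a basis. The integral terms add up
to $\tr\big(\Gamma_F(2F^\top W+F^\top R(P)F)\big)$, where $\Gamma_F\succ0$ is continuous
in $F$. Small unilateral deviations $F$ give $W=0$. Those of rank one then give the signs.
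\end{proof}

We call $P$ the \emph{value matrix}. It is unique by Proposition~\ref{prop:two} below.

\subsection{Critical Solutions and Rigid Plants}

\begin{definition}
A solution $P_0\in\bS^n$ of \eqref{eq:gtare}, with gain $K_0=K(P_0)$, is \emph{critical}
if $\lambda(K_0)=0$. It is \emph{simple} if $0$ is an algebraically simple eigenvalue of
$\cL_{K_0,K_0}$ on $\bS^n$. It is \emph{isolated} if some neighborhood of $P_0$ in $\bS^n$
contains no other solution.
\end{definition}

\begin{definition}\label{def:rigid}
A plant is \emph{rigid} if the following hold for all $K,F\in\mathbb R^{m\times n}$.
\begin{itemize}
\item[(R1)] $\bigcap_{l=1}^r\ker D_l=\{0\}$.
\item[(R2)] The tuple $\bC_K$ is irreducible.
\item[(R3)] If $C_{l,K+F}=T^{-1}C_{l,K}T$ for some invertible $T$ and all $0\le l\le r$,
then $F=0$. The same holds if $D_lF=C_{l,K}Y-YC_{l,K}$ for some $Y$ and all $0\le l\le r$.
\end{itemize}
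\end{definition}

In words, every control direction carries noise, no feedback splits off a subsystem, and
no change of gain amounts to a change of state coordinates, even to first order. For
$n=1$, rigidity reduces to (R1). For any $n$, a plant is rigid if (R1) holds and the
matrices $C_l$ with $D_l=0$ already have no nontrivial common invariant subspace in
$\mathbb C^n$. Indeed, $T$ and $Y$ are then scalar by Schur's lemma.

\section{Main Results}
\label{sec:main}

The argument has four parts.
\begin{enumerate}
\item \textbf{Operator structure} (Section~\ref{sec:structure}). We compare two solutions
through $\cL_{K,K'}$ and identify when this operator is nearly singular.
\item \textbf{Local classification} (Section~\ref{sec:local}). We reduce the GTARE to one
scalar equation and bound its order of vanishing.
\item \textbf{Global bound} (Section~\ref{sec:global}). We prove the cube-root estimate
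for rigid plants and draw its consequences for computation.
\item \textbf{Genericity} (Section~\ref{sec:generic}). We bound the dimension of the sets
on which the hypotheses fail.
\end{enumerate}

\subsection{Structural Properties of the Two-Gain Operator}
\label{sec:structure}

\begin{proposition}\label{prop:two}
Fix a plant. For all complex symmetric $P,M$ and complex gains $K,K'$,
\begin{equation}\label{eq:bilinear}
V_K^\top\Lambda(P)V_{K'}=V_K^\top MV_{K'}+\cL_{K,K'}(P).
\end{equation}
If $(P,K)$ and $(P',K')$ are solution pairs for the weights $M$ and $M'$, then
\begin{equation}\label{eq:difference}
\cL_{K,K'}(P'-P)=V_K^\top(M-M')V_{K'} .
\end{equation}
The eigenvalues of $\cL_{K,K'}$ have real part at most
$\frac12(\lambda(K)+\lambda(K'))$. In particular, if $M=M'$ and
$\lambda(K)+\lambda(K')<0$, then $P=P'$.
\end{proposition}

\begin{proof}
Expanding the product gives \eqref{eq:bilinear}. Since $\Lambda(P)$ is symmetric, the left
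side of \eqref{eq:bilinear} vanishes both for $(P,M)$ and for $(P',M')$. Subtracting gives
\eqref{eq:difference}. The eigenvalue bound follows from \eqref{eq:semigroup} and the
Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}[{\cite[Propositions 3.1 and 3.3]{Wang}}]\label{prop:increment}
Let $P_0$ solve \eqref{eq:gtare} with gain $K_0$, and put
$N(Z)=B^\top Z+\sum_{l=1}^rD_l^\top ZC_{l,K_0}$. For small symmetric $Z$,
\begin{equation}\label{eq:increment}
\begin{aligned}
\cG(P_0+Z)&=\cL_{K_0,K_0}(Z)-N(Z)^\top R(P_0+Z)^{-1}N(Z),\\
K(P_0+Z)&=K_0-R(P_0+Z)^{-1}N(Z).
\end{aligned}
\end{equation}
\end{proposition}

The next lemma is a quantitative form of the equality case in the Cauchy--Schwarz bound.

\begin{lemma}\label{lem:dissipation}
Let $\mathfrak C$ be a compact set of real irreducible tuples with $\lambda\le0$.
\begin{enumerate}
\item[(i)] The Perron matrices of trace one are positive definite, uniformly over
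$\mathfrak C$.
\item[(ii)] Let $\bH,\bH'\in\mathfrak C$, let $U$ be a right Perron matrix of $\bH$ of
trace one, let $Z\in\mathbb R^{n\times n}$, and put $T=U^{-1}Z$. With a constant depending
only on $\mathfrak C$,
\begin{equation}\label{eq:dissipation}
\sum_{l=0}^r\|TH_l'-H_lT\|^2+\big(|\lambda(\bH)|+|\lambda(\bH')|\big)\|Z\|^2
\lesssim\|Z\|\,\|\cL_{\bH,\bH'}(Z)\| .
\end{equation}
\item[(iii)] If $\bH\in\mathfrak C$ and $\lambda(\bH)=0$, then $0$ is an algebraically
simple eigenvalue of $\cL_{\bH,\bH}$ on $\bS^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $Ux=0$, then \eqref{eq:perron} gives $\sum_{l\ge1}x^\top H_l^\top UH_lx=0$, so
$UH_lx=0$ for $l\ge1$. Applying \eqref{eq:perron} to $x$ then gives $UH_0x=0$. Thus
$\ker U$ is invariant, and $U\succ0$. The transposed tuple gives $\Sigma\succ0$. A limit
of Perron matrices of trace one is a Perron matrix, so the lower bound is uniform.

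(ii) Write $\lambda=\lambda(\bH)$, $\lambda'=\lambda(\bH')$, $E=\cL_{\bH,\bH'}(Z)$ and
$\Delta_l=TH_l'-H_lT$. Substituting $Z=UT$ and $TH_l'=H_lT+\Delta_l$, and using
$\cL_{\bH,\bH}(U)=\lambda U$, we obtain
\begin{align}
E&=\lambda UT+U\Delta_0+\sum_{l=1}^rH_l^\top U\Delta_l,\label{eq:E}\\
\cL_{\bH',\bH'}(T^\top UT)&=T^\top E+E^\top T-\lambda T^\top UT
+\sum_{l=1}^r\Delta_l^\top U\Delta_l .\notag
\end{align}
Pair the second identity with a left Perron matrix $\Sigma'$ of $\bH'$ of trace one:
\[
\sum_{l=1}^r\tr(\Sigma'\Delta_l^\top U\Delta_l)-(\lambda+\lambda')\tr(\Sigma'T^\top UT)
=-2\tr(\Sigma'T^\top E).
\]
By (i), this proves \eqref{eq:dissipation} except for the term $l=0$. For that term,
\eqref{eq:E} gives
$\|\Delta_0\|^2\lesssim\|E\|^2+\lambda^2\|Z\|^2+\sum_{l\ge1}\|\Delta_l\|^2$. This is
enough, because $\|E\|\lesssim\|Z\|$ and $|\lambda|\lesssim1$.

(iii) If $\cL_{\bH,\bH}(Z)=0$, then $T$ commutes with $\bH$ by (ii). So $T$ is scalar and
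$Z\in\mathbb RU$. A left Perron matrix $\Sigma$ annihilates the range of $\cL_{\bH,\bH}$,
while $\tr(\Sigma U)>0$. Hence $U$ is not in the range, and there is no Jordan chain.
\end{proof}

\subsection{Classification of Simple Critical Solutions}
\label{sec:local}

Throughout this subsection, $P_0$ is a simple critical solution for the data $\theta_0$,
and $\cL_0=\cL_{K_0,K_0}$. The plant is arbitrary. Since the eigenvalue is simple, the
Perron matrices can be normalized by $\tr\Sigma=\tr(\Sigma U)=1$. Put
\begin{equation}\label{eq:beta}
N=N(U),\qquad \beta=-\tr\big(R(P_0)^{-1}N\Sigma N^\top\big).
\end{equation}

\begin{lemma}\label{lem:reduction}
For $(t,\theta)$ near $(0,\theta_0)$, with $t\in\mathbb C$, the system
\begin{equation}\label{eq:reduction}
\cG_\theta(P)=gI,\qquad\tr\big(\Sigma(P-P_0)\big)=t
\end{equation}
has a unique solution $(P,g)=(P(t,\theta),g(t,\theta))$ near $(P_0,0)$, with $P$ complex
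symmetric and $g\in\mathbb C$. It is analytic, and real for real $t$. Moreover
$\partial_tP(0,\theta_0)=U$, and the following hold.
\begin{enumerate}
\item[(i)] $g(t,\theta_0)=\beta t^2+O(t^3)$. If $N\Sigma=0$, then $g(t,\theta_0)=O(t^4)$.
\item[(ii)] Let $K(t,\theta)$ be the gain of $P(t,\theta)$. Then $\lambda(K(t,\theta))$,
computed for the plant of $\theta$, has the same sign (negative, zero or positive) as
\[
g[t]=\frac{\im g(t,\theta)}{\im t}\quad(t\notin\mathbb R),\qquad
g[t]=\partial_tg(t,\theta)\quad(t\in\mathbb R).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:increment}, the linearization of \eqref{eq:reduction} in $(P,g)$ is
$(Z,\gamma)\mapsto(\cL_0(Z)-\gamma I,\tr(\Sigma Z))$. Let $(Z,\gamma)$ be in its kernel.
Pairing with $\Sigma$ gives $\gamma=0$. Then $Z$ is a multiple of $U$, and so $Z=0$. The
holomorphic implicit function theorem gives the solution, with
$\partial_t(P,g)(0,\theta_0)=(U,0)$. By uniqueness it commutes with conjugation of $t$.

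(i) Put $Z_t=P(t,\theta_0)-P_0=tU+O(t^2)$. Pairing \eqref{eq:increment} with $\Sigma$
gives
\[
g(t,\theta_0)=-\tr\big(R(P_0+Z_t)^{-1}N(Z_t)\Sigma N(Z_t)^\top\big).
\]
The first claim follows. If $N\Sigma=0$, then $N(Z_t)\Sigma^{1/2}=O(t^2)$, which gives the
second.

(ii) We suppress $\theta$. The pair $(P(t),K(t))$ is a solution pair for the weight in
which $Q$ is replaced by $Q-g(t)I$. By \eqref{eq:difference},
\begin{equation}\label{eq:secant}
\cL_{K(s),K(t)}\big(P(t)-P(s)\big)=\big(g(t)-g(s)\big)I .
\end{equation}
Divide by $t-s$ and let $s\to\bar t$. This gives
$\cL_{\overline{K(t)},K(t)}(P[t])=g[t]I$, where $P[t]\in\bS^n$ is defined like $g[t]$ and
tends to $U$ as $(t,\theta)\to(0,\theta_0)$. Let $\widetilde\Sigma$ be a left Perron matrix
of $\bC_{K(t)}$ of trace one. Then
\[
\lambda(K(t))\,\tr\big(\widetilde\Sigma P[t]\big)=g[t].
\]
Any limit point $\Sigma_*$ of $\widetilde\Sigma$ as $(t,\theta)\to(0,\theta_0)$ is
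Hermitian, has trace one, and annihilates $\cL_0(\bS^n)$. Its imaginary part is
skew-symmetric and pairs to zero with $\bS^n$. Its real part therefore equals $\Sigma$, by
simplicity, and $\tr(\Sigma_*U)=1$. Hence $\tr(\widetilde\Sigma P[t])\to1$, which
proves (ii).
\end{proof}

The complex solutions of $\cG_\theta(P)=0$ near $P_0$ correspond to the zeros of
$g(\cdot,\theta)$. The \emph{multiplicity} of $P_0$ is the order of vanishing of
$g(\cdot,\theta_0)$ at $0$.

\begin{theorem}\label{thm:local}
Let $P_0$ be a simple critical solution for the data $\theta_0$. Exactly one of the
following holds.
\begin{enumerate}
\item \textbf{Fold.} The multiplicity is two, and $\beta\ne0$. There is a real analytic
function $a$, vanishing at $\theta_0$, such that a game $\theta$ near $\theta_0$ has a
closed-loop saddle point if and only if $a(\theta)>0$.
\item \textbf{Cusp.} The multiplicity is three, and $g(t,\theta_0)=ct^3+O(t^4)$ with
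$c>0$. There are real analytic functions $a,b$, vanishing at $\theta_0$, such that a game
$\theta$ near $\theta_0$ has a closed-loop saddle point if and only if
$a(\theta)^2<b(\theta)^3$.
\item \textbf{Arc.} $P_0$ is not isolated, and lies on an analytic arc of critical
solutions for the same data.
\end{enumerate}
At a fold $da\ne0$, and at a cusp $da,db$ are linearly independent. On the set of games
near $\theta_0$ that have a saddle point, the value matrix is H\"older continuous with
exponent $1/2$ at a fold and $1/3$ at a cusp, and with no larger exponent. These
statements remain true if the plant is fixed and only the weight varies.
\end{theorem}

The criteria in cases 1 and 2 cover all saddle points, including any whose gain or value
might be far from $(K_0,P_0)$.

\begin{proof}
\textbf{Step 1. The multiplicity.}
If $g(\cdot,\theta_0)\equiv0$, then $P(t,\theta_0)$ solves \eqref{eq:gtare} for small real
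$t$, and is critical by Lemma~\ref{lem:reduction}(ii). This is case 3. Otherwise
$g(t,\theta_0)=ct^k+O(t^{k+1})$ with $k\ge2$ and real $c\ne0$, and $P_0$ is isolated.

Suppose that $k\ge4$, or that $k=3$ and $c<0$. The roots of $c\zeta^k=-i$ are nonreal and
equally spaced on a circle, and two of them, $\zeta_1\ne\zeta_2$, lie in the open upper
half-plane. (For $k=3$ and $c<0$, their arguments are $\pi/6$ and $5\pi/6$.) By Hurwitz's
theorem, for small $\varepsilon>0$ the equation $g(t,\theta_0)=-i\varepsilon^k$ has roots
$t_j=\varepsilon\zeta_j+o(\varepsilon)$, $j=1,2$. Both have $g[t_j]<0$. They therefore give
two stabilizing solution pairs for the same complex weight, in which $Q$ is replaced by
$Q+i\varepsilon^kI$. Proposition~\ref{prop:two} gives $P(t_1,\theta_0)=P(t_2,\theta_0)$.
Then $t_1=t_2$ by \eqref{eq:reduction}, a contradiction. Hence either $k=2$ and $c=\beta$,
or $k=3$ and $c>0$.

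\textbf{Step 2. The solvable set.}
By the Weierstrass preparation theorem and a shift $\tau=t-t_0(\theta)$ with
$t_0(\theta_0)=0$,
\[
g(t,\theta)=e(t,\theta)\,\pi_\theta(\tau),\qquad
\pi_\theta(\tau)=\begin{cases}\tau^2-a(\theta),&k=2,\\
\tau^3-3b(\theta)\tau+2a(\theta),&k=3.\end{cases}
\]
Here $t_0,a,b$ are real analytic, $e$ is analytic and real for real $t$, and
$e(0,\theta_0)=c$. The roots of $\pi_\theta$ are real and distinct exactly when $a>0$,
respectively $a^2<b^3$.

In that case $\partial_tg$ is negative at one root: at
$\tau=-\operatorname{sign}(c)\sqrt a$ if $k=2$, and at the middle root if $k=3$. By
Lemma~\ref{lem:reduction}(ii), this root gives a real stabilizing solution pair. The
strict sign conditions persist, so Proposition~\ref{prop:saddle} gives a saddle point.

In the remaining case $g(\cdot,\theta)$ has a zero $t$ that is nonreal or multiple. Then
$g[t]=0$, so $\lambda(K(t,\theta))=0$. Suppose that the game had a saddle point, with pair
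$(P',K')$. Since $\lambda(K')<0$, Proposition~\ref{prop:two} gives $P'=P(t,\theta)$. Then
$R(P')$ is invertible, so $K'=K(t,\theta)$. This contradicts $\lambda(K')<0$.

\textbf{Step 3. Independence of the differentials.}
Replacing $Q$ by $Q+\varepsilon I$ replaces $g$ by $g+\varepsilon$. At a fold
$d_\theta g(0,\theta_0)=-c\,da$, so $da\ne0$ in this direction.

At a cusp, $d_\theta g(0,\theta_0)$ and $d_\theta\partial_tg(0,\theta_0)$ are linear
combinations of $da$ and $db$. On the direction just used they take the values $1$ and
$0$. It suffices to find a variation of the weight on which the first vanishes and the
second does not. By Lemma~\ref{lem:reduction}(i), $F=N\Sigma\ne0$. Put $K_s=K_0+sF$, and
define the weight of $\theta_s$ by
\[
\Lambda(P_0)=\begin{bmatrix}-K_s&I\end{bmatrix}^\top R(P_0)\begin{bmatrix}-K_s&I\end{bmatrix}.
\]
At $s=0$ this is the original weight. The matrix $P_0$ remains a solution, with gain
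$K_s$, so $g(0,\theta_s)=0$. By \eqref{eq:secant},
$\cL_{K_s,K_s}(\partial_tP(0,\theta_s))=\partial_tg(0,\theta_s)I$. Pairing with $\Sigma$
and differentiating at $s=0$ gives
\[
\partial_s\partial_tg(0,\theta_s)\big|_{s=0}
=\tr\big(\Sigma(F^\top N+N^\top F)\big)=2\|F\|^2\ne0 .
\]

\textbf{Step 4. The exponents.}
The value matrix is $P(t_0(\theta)+\tau,\theta)$, where $\tau$ is the root found in
Step~2. At a fold it is therefore $1/2$-H\"older. At a cusp, let $\tau,\tau'$ be the middle
roots for $(a,b)$ and $(a',b')$, so that $\tau^2<b$ and $\tau'^2<b'$. Subtracting the two
cubics gives
\[
(\tau-\tau')\Big[\tfrac32(\tau^2-b)+\tfrac32(\tau'^2-b')-\tfrac12(\tau-\tau')^2\Big]
=\tfrac32(b-b')(\tau+\tau')-2(a-a').
\]
All three terms in the bracket are nonpositive. Hence
$|\tau-\tau'|^3\lesssim|a-a'|+|b-b'|$.

For optimality, note that if $t$ is real and $\partial_tg(t,\theta)<0$, then $P(t,\theta)$
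is the value matrix of the game with $Q$ replaced by $Q-g(t,\theta)I$. Let $\delta>0$ be
small. At a fold, take $\theta=\theta_0$ and $-\operatorname{sign}(c)\,t\in[\delta,2\delta]$.
At a cusp, use Step~3 to choose a weight with $a=0$ and $b=\delta^2$, and take
$|\tau|\le\delta/2$. In both cases $\partial_tg<0$ and $g=O(\delta^k)$ on an interval of
length $\delta$. Along it the weight varies by $O(\delta^k)$, while by
\eqref{eq:reduction} the value matrix varies by at least $\delta/\|\Sigma\|$.
\end{proof}

The sign of $\beta$ tells which player causes the breakdown. Since $Q+\varepsilon I$ has
the reduced function $g+\varepsilon$, a small shift at a fold gives a saddle point exactly
when $\varepsilon\beta<0$. Thus if $\beta>0$, a shift in favor of the maximizer leaves no
saddle point, and if $\beta<0$ the same is true for the minimizer. At a cusp the two kinds
of fold meet, and no small shift of either sign gives a saddle point.

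Cusps need two opposed players. Lemma~\ref{lem:reduction} uses only the invertibility of
$R(P_0)$. If $R(P_0)$ were definite, as in a one-player problem, then $\beta=0$ would force
$N\Sigma=0$, and the multiplicity could not be three.

\subsection{A Global Cube-Root Bound}
\label{sec:global}

\begin{lemma}\label{lem:rigid}
A rigid plant $\Pi_0$ has a compact neighborhood $\cN$ and constants $\kappa_0,\kappa_1$
such that, for every plant in $\cN$ and all real $K,K',T$:
\begin{enumerate}
\item[(i)] if $\lambda(K)\le0$, then $\|K\|\le\kappa_0$;
\item[(ii)] if $\|K\|,\|K'\|\le\kappa_0$, then $\bC_K$ is irreducible and
\[
\|T\|\,\|K-K'\|\le\kappa_1\sum_{l=0}^r\|TC_{l,K'}-C_{l,K}T\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise there are plants $\Pi_j\to\Pi_0$ and gains $K_j$ with $\lambda\le0$ and
$\|K_j\|\to\infty$. Scale their left Perron matrices $\Sigma_j$ so that
$\Xi_j=V_{K_j}\Sigma_jV_{K_j}^\top$ has trace one, and pass to a subsequence with
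$\Xi_j\to\Xi$. Taking a Schur complement, write
$\Xi=V_K\Sigma V_K^\top+\diag(0,W)$ with $\Sigma,W\succeq0$ and some real $K$. The adjoint
of $\cL_{K_j,K_j}$ maps $\Sigma_j$ to a negative semidefinite matrix, and this matrix is a
linear function of $\Xi_j$ with coefficients from $\Pi_j$. In the limit,
\[
C_{0,K}\Sigma+\Sigma C_{0,K}^\top
+\sum_{l=1}^r\big(C_{l,K}\Sigma C_{l,K}^\top+D_lWD_l^\top\big)\preceq0 .
\]
Let $y\in\ker\Sigma$. The quadratic form of the left side at $y$ is a sum of nonnegative
terms, so it vanishes. Hence $\Sigma C_{l,K}^\top y=0$ and $WD_l^\top y=0$ for $l\ge1$. The
left side is semidefinite, so it also annihilates $y$, which gives
$\Sigma C_{0,K}^\top y=0$. By (R2), either $\Sigma=0$ or $\Sigma\succ0$. In the first case
$D_lW=0$ for $l\ge1$, so $W=0$ by (R1), contradicting $\tr\Xi=1$. In the second case
$K_j=(K_j\Sigma_j)\Sigma_j^{-1}\to K$, again a contradiction.

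(ii) Irreducibility holds for small $\cN$, by (R2) and compactness. Suppose that the
inequality fails on every neighborhood. Then there are plants $\Pi_j\to\Pi_0$, matrices
$T_j$ of norm one, and bounded gains $K_j,K_j'$ with $F_j=K_j'-K_j\ne0$, for which the sum
on the right is $o(\|F_j\|)$. Pass to limits $T,K,K'$. Then $TC_{l,K'}=C_{l,K}T$ for all
$l$. So $T$ is invertible, $K=K'$ by (R3), and $T$ is scalar.

Write $T_j=\sigma_j(I+Y_j)$ with $\tr Y_j=0$ and $Y_j\to0$. The scalars $\sigma_j$ stay
away from zero, so for the plant $\Pi_j$ we have
\[
(I+Y_j)D_lF_j+Y_jC_{l,K_j}-C_{l,K_j}Y_j=o(\|F_j\|),\qquad0\le l\le r .
\]
Divide by $\|F_j\|+\|Y_j\|$ and pass to a limit $(F,Y)\ne0$. Then
$D_lF=C_{l,K}Y-YC_{l,K}$ for all $l$. By (R3), $F=0$. So $Y$ is scalar with trace zero,
and $(F,Y)=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:global}
Let $\Pi_0$ be a rigid and stabilizable plant.
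\begin{enumerate}
\item There are a neighborhood $\cN$ of $\Pi_0$ and a constant $\kappa$ with the following
property. Let $\Pi,\Pi'\in\cN$ and $M,M'\in\bS^{n+m}$ be arbitrary, and put
$\mu=\|M\|+\|M'\|$. Let $(P,K)$ and $(P',K')$ be real almost stabilizing solution pairs
for $(\Pi,M)$ and $(\Pi',M')$, whose closed loops have exponents $\lambda,\lambda'\le0$.
Then
\begin{equation}\label{eq:main}
\|P-P'\|^3+\mu^2\big(|\lambda|+|\lambda'|\big)\|P-P'\|
\le\kappa\mu^2\big(\|M-M'\|+\mu\|\Pi-\Pi'\|\big).
\end{equation}
In particular, the data determine the matrix $P$ of such a pair.
\item Let $\mathcal S$ be the set of weights for which the game with plant $\Pi_0$ has a
closed-loop saddle point. The value matrix $P$ extends continuously to the closure of
$\mathcal S$. At each boundary point of $\mathcal S$, either one of
$R_{11}(P),R_{22}(P)$ is singular, or $P$ is a fold or a cusp.
\item Cusps, and folds with either sign of $\beta$, occur for the plant $\Pi_0$. Hence the
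H\"older exponent $1/3$ on bounded subsets of $\mathcal S$ cannot be improved.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. Uniform bounds.}
Fix a stabilizing gain $K_*$ of $\Pi_0$. Take $\cN$ from Lemma~\ref{lem:rigid}, so small
that $K_*$ stabilizes all its plants. The real closed loops with $\lambda\le0$ of plants
in $\cN$ form a compact set $\mathfrak C$ of irreducible tuples. By
Proposition~\ref{prop:two}, the corresponding operators $\cL_{K,K_*}$ are invertible, and
by compactness their inverses are uniformly bounded. For an almost stabilizing solution
pair, \eqref{eq:bilinear} gives $\cL_{K,K_*}(P)=-V_K^\top MV_{K_*}$. Hence
$\|P\|\lesssim\|M\|$.

This settles \eqref{eq:main} when $\mu=0$. Otherwise divide $M,M',P,P'$ by $\mu$, so that
$\mu=1$. Put
\[
Z=P'-P,\qquad\varepsilon=\|M-M'\|+\|\Pi-\Pi'\| .
\]
Then $P,P',K,K',\varepsilon$ are all bounded, and we may assume $Z\ne0$. In the next two
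steps, $\Lambda$, $\cL_{K,K'}$ and $C_{l,K'}$ refer to the data $(\Pi,M)$. Thus
\begin{equation}\label{eq:residual}
V_K^\top\Lambda(P)=0,\qquad\|\Lambda(P')V_{K'}\|\lesssim\varepsilon .
\end{equation}

\textbf{Step 2. An upper bound on the difference of the gains.}
By \eqref{eq:bilinear} and \eqref{eq:residual},
$\cL_{K,K'}(Z)=V_K^\top\Lambda(P')V_{K'}=O(\varepsilon)$. Let $\bH,\bH'\in\mathfrak C$ be
the closed loops of $(\Pi,K)$ and $(\Pi',K')$. Since
$\|\bH'-\bC_{K'}\|\lesssim\varepsilon$, we also have
$\|\cL_{\bH,\bH'}(Z)\|\lesssim\varepsilon$. Apply \eqref{eq:dissipation}, and then replace
$\bH'$ by $\bC_{K'}$ in the sum. The replacement costs
$O(\varepsilon^2\|Z\|^2)=O(\varepsilon\|Z\|)$, so
\[
\sum_{l=0}^r\|TC_{l,K'}-C_{l,K}T\|^2+\big(|\lambda|+|\lambda'|\big)\|Z\|^2
\lesssim\varepsilon\|Z\| .
\]
Since $\|Z\|\lesssim\|T\|$, Lemma~\ref{lem:rigid}(ii) gives
\begin{equation}\label{eq:upper}
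\|Z\|\big(\|K-K'\|^2+|\lambda|+|\lambda'|\big)\lesssim\varepsilon .
\end{equation}

\textbf{Step 3. A lower bound on the difference of the gains.}
Again by \eqref{eq:bilinear} and \eqref{eq:residual},
\[
\cL_{K,K_*}(Z)=V_K^\top\Lambda(P')V_{K_*}
=(V_K-V_{K'})^\top\Lambda(P')V_{K_*}+O(\varepsilon).
\]
Step~1 therefore gives $\|Z\|\lesssim\|K-K'\|+\varepsilon$. Together with
\eqref{eq:upper}, this yields
\[
\|Z\|^3\lesssim\|Z\|\,\|K-K'\|^2+\|Z\|\varepsilon^2\lesssim\varepsilon .
\]
This and \eqref{eq:upper} prove \eqref{eq:main}.

\textbf{Step 4. The boundary.}
Continuous extension follows from \eqref{eq:main}. Let $M$ be a boundary point of
$\mathcal S$. Since the gains are bounded, a limit of saddle-point pairs gives an almost
stabilizing pair $(P,K)$ for $M$, with $R_{11}(P)\preceq0$ and $R_{22}(P)\succeq0$. Suppose
both blocks are nonsingular. Then $P$ solves \eqref{eq:gtare}. If $\lambda(K)<0$, the
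derivative $\cL_{K,K}$ of $\cG$ is invertible, and the implicit function theorem makes $M$
an interior point of $\mathcal S$. So $P$ is critical.

Every critical solution for $\Pi_0$ is simple, by Lemma~\ref{lem:dissipation}(iii). It
cannot lie on an arc of critical solutions, by the uniqueness in part~1. By
Theorem~\ref{thm:local}, it is a fold or a cusp.

\textbf{Step 5. Existence of cusps.}
Fix a real $m\times n$ matrix $F$ whose two row blocks are both nonzero. Let $K_0$
maximize $\tr(F^\top K)$ over the nonempty compact set $\{K:\lambda(K)\le0\}$ of real
gains. Then $\lambda(K_0)=0$. Let $U,\Sigma\succ0$ be the Perron matrices, with
$\tr\Sigma=\tr(\Sigma U)=1$, and let $N=B^\top U+\sum_{l\ge1}D_l^\top UC_{l,K_0}$. Since
the eigenvalue is simple, $\lambda$ is smooth near $K_0$, with gradient $2N\Sigma$ at
$K_0$. Moreover $\cL_{K_0,K_*}(U)=N^\top(K_*-K_0)$ and $\cL_{K_0,K_*}$ is invertible, so
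$N\ne0$. By the Lagrange multiplier rule, $N\Sigma$ is a nonzero multiple of $F$. Hence
the row blocks $N_1,N_2$ of $N$ satisfy $\nu_i:=\tr(N_i\Sigma N_i^\top)>0$.

For $\gamma>0$ take
\[
M=\begin{bmatrix}-K_0&I\end{bmatrix}^\top\diag(-\gamma I_{m_1},I_{m_2})
\begin{bmatrix}-K_0&I\end{bmatrix}.
\]
Then $P_0=0$ is a critical solution with gain $K_0$, and $\beta=\nu_1/\gamma-\nu_2$. By
Step~4, it is a cusp for $\gamma=\nu_1/\nu_2$ and a fold otherwise.
Theorem~\ref{thm:local} gives the optimality of the exponent.
\end{proof}

\begin{corollary}\label{cor:computation}
\begin{enumerate}
\item[(i)] Let the plant be rigid and stabilizable, and let the game have a saddle point
with value matrix $P$. If $\hat P\in\bS^n$, $R(\hat P)$ is invertible and
$\lambda(K(\hat P))\le0$, then
\[
\|\hat P-P\|^3\le\kappa\big(2\|M\|+\|\cG(\hat P)\|\big)^2\,\|\cG(\hat P)\| .
\]
\item[(ii)] Let $P_0$ be a fold or a cusp with $\Sigma\succ0$, for any plant. Suppose that
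$P^{(j)}\to P_0$, with $P^{(j)}\preceq P_0$, $P^{(j)}\ne P_0$ and $\cG(P^{(j)})\succeq0$.
Then $P_0$ is a fold with $\beta>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Apply \eqref{eq:main} to the weight in which $Q$ is replaced by $Q-\cG(\hat P)$.

(ii) Put $E_j=\cG(P^{(j)})$ and $t_j=\tr(\Sigma(P^{(j)}-P_0))<0$. Let $\theta_j$ be the
data with $Q$ replaced by $Q-E_j$, so that $g(t_j,\theta_j)=0$. By \eqref{eq:reduction},
the derivative of $g$ with respect to $Q$ at $(0,\theta_0)$ is $E\mapsto\tr(\Sigma E)$.
Hence $g(t_j,\theta_0)=\tr(\Sigma E_j)+o(\|E_j\|)\ge0$ for large $j$. At a cusp, and at a
fold with $\beta<0$, we have $g(t,\theta_0)<0$ for small $t<0$. These two cases are thus
excluded.
\end{proof}

Part (i) is an error bound for any solver, and it needs no stability margin. Part (ii)
concerns schemes that, like the nested iteration of \cite{Wang}, produce nondecreasing
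iterates with positive semidefinite residuals. When $\Sigma\succ0$, such a scheme can
converge to a cusp, or to a fold with $\beta<0$, only by landing on it in finitely many
steps.

\subsection{Genericity of the Assumptions}
\label{sec:generic}

\begin{theorem}\label{thm:generic}
\begin{enumerate}
\item For every $r\ge1$, the data having a critical solution that is neither a fold nor a
cusp lie in a semialgebraic set of codimension at least $n$.
\item If $r\ge m+1$, the plants that are not rigid lie in a proper real algebraic subset
of the space of plants.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. Exceptional critical solutions.}
Describe the data together with a solution by the variables
\[
\bH=\bC_K,\qquad D_0,\dots,D_r,\qquad K,\qquad P,\qquad\hat R=R(P).
\]
They determine $\theta$ polynomially, through $C_l=H_l-D_lK$ and
$\Lambda(P)=[-K\ \ I]^\top\hat R\,[-K\ \ I]$. They range over a space of the same
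dimension as the space of data. Semialgebraic maps do not raise dimension, so it suffices
to count in these variables.

Adding $sI$ to $H_0$ adds $2s$ to $\lambda(\bH)$ and preserves invariant subspaces. So the
condition $\lambda(\bH)=0$ determines $\tr H_0$ from the other coordinates and contributes
one to the codimension. A subspace of $\mathbb C^n$ of dimension $k$ depends on $k(n-k)$
parameters, and its invariance imposes $(r+1)k(n-k)$ linear conditions. Reducible tuples
therefore lie in a complex variety of codimension at least $r(n-1)$. Real reducible tuples
with $\lambda=0$ thus have codimension at least $r(n-1)+1\ge n$.

Now let $\bH$ be irreducible. The solution is simple by
Lemma~\ref{lem:dissipation}(iii), so if it is exceptional it lies on an arc $P(t)$ of
critical solutions. By \eqref{eq:secant} and \eqref{eq:dissipation}, the closed loops along
the arc are similar to $\bH$. In particular $\tr(C_{1,K(t)}^{\,i+1})$ is constant for each
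$i\ge0$. Differentiating at $t=0$ with \eqref{eq:increment} gives
\begin{equation}\label{eq:traces}
\tr(FH_1^{\,i}D_1)=0\quad(i\ge0),\qquad
F=-\hat R^{-1}\Big(D_0^\top U+\sum_{l=1}^rD_l^\top UH_l\Big).
\end{equation}
The matrix $U\succ0$ depends only on $\bH$. So $D_0\mapsto F$ is an affine bijection when
the other variables are fixed, and we may use $F$ as a variable in place of $D_0$.

Let $f$ be the first row of $F$, and let $k$ be the dimension of the span of the rows
$fH_1^{\,i}$. The pairs $(H_1,F)$ with a given $k$ have codimension at least $n-k$. Indeed,
the span depends on $k(n-k)$ parameters, its invariance imposes $k(n-k)$ conditions, and
containing $f$ imposes $n-k$ more. For each such pair, \eqref{eq:traces} imposes at least
$k$ independent linear conditions on $D_1$. The codimension is again at least $n$, which
proves part~1.

\textbf{Step 2. Conditions (R1) and (R2).}
Let $r\ge m+1$. We count dimensions among complex plants, which suffices because a proper
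complex subvariety meets the real plants in a proper real algebraic set. Condition (R1) is
generic since $rn\ge m$.

If (R2) fails, some subspace of dimension $k$, with $0<k<n$, is invariant under some
$\bC_K$. The subspace and the restriction of $K$ to it depend on $k(n-k)+km$ parameters.
For each choice, invariance imposes $(r+1)k(n-k)$ independent linear conditions on the
plant. The difference is $k(r(n-k)-m)>0$, so (R2) is generic.

\textbf{Step 3. Condition (R3).}
Suppose that (R1) holds and (R3) fails, with $F$ of rank $j\ge1$. Then
\begin{equation}\label{eq:similar}
D_lF=\Psi(C_{l,K}),\qquad0\le l\le r,
\end{equation}
where $\Psi(H)=T^{-1}HT-H$ or $\Psi(H)=HY-YH$. By (R1), the matrix $T$ or $Y$ is not
scalar, so $n\ge2$. Fix its Jordan type, of which there are finitely many. Let $h$ be the
number of distinct eigenvalues and $\omega$ the dimension of the conjugacy class. Then
$\omega$ is the rank of $\Psi$. The maps $\Psi$ of this type depend on at most
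$\omega+h-1$ parameters, because $\Psi$ is unchanged when $T$ is rescaled or a scalar is
added to $Y$. Hence $(K,F,\Psi)$ depends on at most
\[
mn+j(m+n-j)+\omega+h-1=m(n+j)+\big[j(n-j)+h-1\big]+\omega
\]
parameters.

For fixed $(K,F,\Psi)$, consider the linear map $(H,D)\mapsto DF-\Psi(H)$. Its rank is at
least $d:=\max(nj,\omega+1)$. Indeed, the matrices $DF$ form a space of dimension $nj$ that
contains a matrix of nonzero trace, whereas all values of $\Psi$ have trace zero. So
\eqref{eq:similar} imposes at least $(r+1)d\ge md+d+d$ independent linear conditions on the
plant. We compare the two counts term by term.
\begin{itemize}
\item $d\ge n+j$. For $j\ge2$ this follows from $nj\ge n+j$. For $j=1$ it follows from
$\omega\ge2n-2$, which holds for every nonscalar matrix.
\item $d\ge j(n-j)+h-1$. Each eigenvalue has multiplicity at most $n-h+1$, so the
centralizer has dimension at most $n(n-h+1)$, and $\omega\ge n(h-1)$. Thus $h-1\le d/n$,
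while $j(n-j)\le d(n-1)/n$.
\item $d>\omega$, by definition.
\end{itemize}
There are more conditions than parameters, so (R3) is generic. This proves part~2.
\end{proof}

\section{Examples}
\label{sec:example}

\paragraph{A cusp.}
Let $n=m_1=m_2=1$ and $r=2$, with
\[
dX=(\alpha X+u_1+u_2)\,dt+u_1\,dw_1+u_2\,dw_2,\qquad
J=\mathbb E\int_0^\infty(qX^2-u_1^2+u_2^2)\,dt .
\]
The sign conditions read $|p|<1$, and there is no solution pair with $p=\pm1$. We have
\[
\cG(p)=q+2\alpha p+\frac{2p^3}{1-p^2},\qquad
\lambda(K(p))=\cG'(p)=2\alpha+\frac{2p^2(3-p^2)}{(1-p^2)^2}.
\]
For $\alpha\ge0$ there is no saddle point, whatever $q$ is. For $\alpha<0$, define
$\rho\in(0,1)$ by $-\alpha=\rho^2(3-\rho^2)/(1-\rho^2)^2$. A saddle point exists exactly
when
\[
|q|<q_*(\alpha)=\frac{4\rho^3}{(1-\rho^2)^2},\qquad\text{and}\qquad
q_*(\alpha)\sim\frac{4}{3\sqrt3}\,|\alpha|^{3/2}\quad(\alpha\uparrow0).
\]
The curves $q=\pm q_*(\alpha)$ are the folds of the two players, and they meet in a cusp
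at $\alpha=q=0$. As $q$ crosses the window, the value $p$ runs through $(-\rho,\rho)$. For
$\rho=10^{-2}$ we get $\alpha\approx-3\times10^{-4}$ and $q_*\approx4\times10^{-6}$. A
change of $8\times10^{-6}$ in $q$ then moves the value by about $2\times10^{-2}$.

\paragraph{A reducible plant.}
Take $n$ copies of this game, with independent noises, states $X_i$ and parameters
$(\alpha_i,q_i)$, and add the payoffs. For $2\le i\le n$, add a further independent noise
$X_i\,d\tilde w_i$ to the equation of $X_{i-1}$. The matrix $\diag(p_1,\dots,p_n)$ solves
the GTARE if $|p_i|<1$ and
\[
q_i+p_{i-1}+2\alpha_ip_i+\frac{2p_i^3}{1-p_i^2}=0\quad(1\le i\le n),\qquad p_0=0 .
\]
The moments $\mathbb EX_i^2$ obey a triangular system, so the solution is stabilizing when
each scalar closed loop is stable.

For small $\delta>0$, put $p_n=\delta$, $\alpha_i=-4p_i^2$ and $q_2=\dots=q_n=0$. The
equations successively give $p_{i-1}\sim6p_i^3$ for $i\ge2$, and then $q_1$ of order
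$\delta^{3^n}$. The scalar exponents are $-2p_i^2+O(p_i^4)<0$. The same plant with $q_1=0$
has value matrix $0$. As $\delta\to0$, these plants converge to a stabilizable plant that
satisfies (R1) but, for $n\ge2$, not (R2). Near that plant no H\"older exponent above
$3^{-n}$ holds uniformly. So rigidity cannot be weakened to (R1) alone in
Theorem~\ref{thm:global}(1).

\paragraph{An arc.}
For $dX=(u_1+u_2)\,dt$ with running payoff $-u_1^2+u_2^2$, every $p\in\mathbb R$ is a
simple critical solution. The third case of Theorem~\ref{thm:local} therefore occurs.

\end{document}
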